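\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\cut}{{\rm cut}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pb}{\overline{\Phi}}

\title{Sharp Thresholds for Low Rank Convex Clustering of Two Gaussian
Clusters with Kernel and Nearest Neighbor Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low rank convex clustering model of M. Lin and Y. Zhang (arXiv:2412.17328) adds a nuclear norm penalty to convex clustering, yet its recovery guarantee only deteriorates as this penalty grows. We determine how far the guarantee can be improved for $n$ samples from two isotropic Gaussians with noise level $\sigma$ and $d_1\times d_2$ means of bounded rank, when $d=d_1d_2$ is at least a fixed power of $n$ and $1\le d_1/d_2\le n^{o(1)}$. The weights may be any nonincreasing function of distance and symmetrized nearest neighbor rank, and they may be tuned, along with both penalties, using the true labels. If the nonzero singular values of the means exceed $\tau=\sigma(\sqrt{d_1}+\sqrt{d_2})$ by a fixed factor, exact recovery has a sharp threshold at the squared separation
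\[
\frac{\sqrt3}{4}\,\sigma^2\sqrt{\frac{d}{\log n}}\;\log\Big(\frac{d_1}{d_2}\log n\Big).
\]
An unweighted nearest neighbor graph with explicit penalties attains it. Without the nuclear norm, or if both means lie a fixed factor below $\tau$ in spectral norm, a squared separation of order $\sigma^2\sqrt{d\log n}$ is necessary. For opposite means and $d_1/d_2=o(\log n)$, the spectral norm $\tau$ is itself the sharp threshold.
\end{abstract}

\section{Introduction}
Convex clustering \cite{pelckmans,hocking,lindsten} gives each observation its own centroid and penalizes the differences between centroids until groups of them coincide. Its behavior depends heavily on the weights attached to these differences, which are usually built from a kernel and a nearest neighbor graph \cite{chi}. When the observations are matrices with low rank means \cite{lyu}, one may hope that penalizing the rank of the centroids will allow closer clusters to be separated.

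For observations $A_1,\dots,A_n\in\mathbb{R}^{d_1\times d_2}$ with $d_1\ge d_2$, Lin and Zhang \cite{lin} introduced the low rank convex clustering (lrCC) model
\begin{equation}\label{model}
\min_{X_1,\dots,X_n}\ \frac12\sum_{i=1}^n\|X_i-A_i\|_F^2+\gamma_1\sum_{i<j}w_{ij}\|X_i-X_j\|_F+\gamma_2\sum_{i=1}^n\|X_i\|_* ,
\end{equation}
where $w_{ij}=w_{ji}\ge0$ and $\gamma_1,\gamma_2\ge 0$. Let $(X_1^*,\dots,X_n^*)$ be its unique solution. \emph{Exact recovery} means that $X_i^*=X_j^*$ precisely when $A_i$ and $A_j$ have the same true label. Setting $\gamma_2=0$ gives the vector based model in dimension $d:=d_1d_2$.

Earlier theory consists of guarantees and of a few obstructions. For the vector based model, exact recovery conditions were obtained for uniform weights in \cite{zhu,panahi} and for weights that are positive within each cluster in \cite{sun}. Gaussian mixtures with uniform weights were treated in \cite{jiang}. Dunlap and Mourrat showed that uniform weights cannot separate nearby balls \cite{dunlap1}, whereas localized weights can, in a mean square sense and in fixed dimension \cite{dunlap2}. More recently, Rosen and Xu \cite{rosen} bounded the centroid error on general graphs by means of random walks. The closest result to ours is \cite[Theorem~2.1]{lin}, which extends \cite{sun} to \eqref{model}. It requires each cluster to be a clique, and its conditions become harder to satisfy as $\gamma_2$ increases. It therefore leaves open whether the nuclear norm helps cluster recovery, and by how much.

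We answer this question for high dimensional Gaussian mixtures with nearly square means of bounded rank (assumption \eqref{ass} below), and for the class of \emph{monotone} weights, which includes the usual kernel and nearest neighbor constructions. The answer involves
\begin{equation}\label{defs}
\tau:=\sigma(\sqrt{d_1}+\sqrt{d_2}),\qquad \Lambda:=\frac{d_1}{d_2}\log n,\qquad
\Delta_*^2:=\frac{\sqrt3}{4}\,\sigma^2\sqrt{\frac{d}{\log n}}\,\log\Lambda ,
\end{equation}
where $\sigma$ is the noise level. There are three contributions. (i) For any fixed number of clusters, a sparse nearest neighbor graph gives exact recovery above the separation $\Delta_*$, provided that the means remain separated after their singular values are thresholded slightly above $\tau$. (ii) For two clusters, no monotone weights and no penalty parameters give exact recovery below $\Delta_*$, so the constant $\sqrt3/4$ is optimal. (iii) For two clusters and monotone weights, a separation of order $\sigma(d\log n)^{1/4}$ is necessary unless both $\gamma_2$ and the largest singular value of the means essentially reach $\tau$. Thus the nuclear norm lowers the required separation by an unbounded factor, but only for means that stand out of the noise spectrum of a \emph{single} observation.

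Section~\ref{sec:upper} contains the recovery guarantee. Section~\ref{sec:lower} contains the lower bounds and the resulting sharp thresholds, and Section~\ref{sec:concl} concludes. The supporting propositions are proved in the appendices.

\medskip
\noindent{\bf Notation.} We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\sigma_m(\cdot)$ for the $m$-th largest singular value. $\Prox_\gamma$ is the proximal mapping of $\gamma\|\cdot\|_*$, which replaces each singular value $t$ by $(t-\gamma)_+$. The standard normal upper tail is $\Pb$. We put $[n]=\{1,\dots,n\}$, $L:=\log n$ and $\ell:=\log\Lambda$. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The positive constants $c,C$ may change from line to line and may depend on all parameters that are held fixed. We abbreviate ``with probability tending to one'' as w.h.p., and ``with probability at least $1-n^{-D}$ for every fixed $D$'' as w.o.p. The latter is preserved by the polynomial union bounds used below.

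\section{Theoretical Guarantees for Cluster Recovery}\label{sec:upper}
We first describe the data and the weights, and then state and prove the recovery guarantee.

\subsection{The Mixture Model and Monotone Weights}
The observations follow the low rank mixture model of \cite{lyu,lin}:
\[
A_i=M_{s_i}+E_i,\qquad i\in[n].
\]
The labels $s_i\in[K]$ are i.i.d.\ with $\PP(s_i=\alpha)=\pi_\alpha>0$. The matrices $E_i$ are independent of each other and of the labels, and have i.i.d.\ $N(0,\sigma^2)$ entries. The dimensions, $\sigma$ and the deterministic means may vary with $n$. Throughout the paper, $K$, $\pi_1,\dots,\pi_K$, $r\geq1$ and $a>0$ are fixed, and
\begin{equation}\label{ass}
{\rm rank}(M_\alpha)\le r,\qquad d\ge n^{a},\qquad 1\le d_1/d_2\le n^{o(1)}.\tag{A}
\end{equation}
Let $\Delta:=\min_{\alpha\ne\beta}\|M_\alpha-M_\beta\|_F$, $\pi_{\min}:=\min_\alpha\pi_\alpha$, $\I_\alpha:=\{i\mid s_i=\alpha\}$ and $n_\alpha:=|\I_\alpha|$. Averages over $\I_\alpha$ are written $\bar A^\alpha,\bar E^\alpha$, and so on. A pair $i,j$ is a \emph{cross} pair if $s_i\ne s_j$. From \eqref{defs} and \eqref{ass},
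\begin{equation}\label{scale}
\ell\to\infty,\qquad \ell=o(L),\qquad c\,\Lambda^{-1/4}\sqrt\ell\le\Delta_*/\tau\le C\,\Lambda^{-1/4}\sqrt{\ell}.
\end{equation}

Write $\rho_i(j)=m$ if $A_j$ is the $m$-th nearest neighbor of $A_i$ in Frobenius distance. Almost surely there are no ties.

\begin{definition}
The weights are \emph{monotone} if
\[
w_{ij}=\psi\big(\|A_i-A_j\|_F,\ \min\{\rho_i(j),\rho_j(i)\}\big)
\]
for a function $\psi\ge0$ that is nonincreasing in each argument.
\end{definition}

The \emph{$k$-nearest neighbor graph} corresponds to $\psi(t,m)=\mathbf 1\{m\le k\}$. Uniform weights, radius graphs, Gaussian kernels of any bandwidth, and products of these are also monotone.

\subsection{Exact Cluster Recovery on Nearest Neighbor Graphs}
The proof of the next theorem is given in Section~\ref{sec:proofupper}.

\begin{theorem}\label{thm:upper}
Assume \eqref{ass}, and fix $\kappa\in(0,2/3)$ and $\epsilon,\delta>0$. Apply \eqref{model} on the $k$-nearest neighbor graph with
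\[
k=\lceil n^\kappa\rceil,\qquad \gamma_1=\frac{\tau\ell}{k},\qquad \gamma_2=\Big(1+\frac1\ell\Big)\tau .
\]
Then exact recovery holds w.h.p.\ under the conditions
\begin{align}
&\Delta^2\ge(1+\epsilon)(1-\kappa)^{-1/2}\Delta_*^2;\tag{a}\label{ca}\\
&\|\Prox_{(1+\delta)\tau}(M_\alpha)-\Prox_{(1+\delta)\tau}(M_\beta)\|_F\ge\delta\Delta_*\quad\text{for all }\alpha\ne\beta.\tag{b}\label{cb}
\end{align}
\end{theorem}

\begin{remark}
Here is an informal account of $\Delta_*$, with $\sigma=1$. For small $\kappa$, the fraction of cross edges is roughly $q=\exp(-\Delta^2\sqrt{L/(3d)})$. To merge a cluster, the fusion penalty has to cancel whatever noise the nuclear norm does not absorb. Once $\gamma_2>\tau$, this remainder has size of order $\tau$ per observation, instead of $\sqrt d$. The cross edges then pull two centroids together by about $q\tau$, and the centroids stay distinct if this is less than $\Delta$. Solving $q\tau=\Delta$ gives $\Delta=(1+o(1))\Delta_*$.
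\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}
By scaling, we take $\sigma=1$ in all proofs and propositions. As in \cite{panahi,sun,lin}, we solve the problem restricted to the true partition and extend its multipliers to the full problem. The argument in \cite{lin} uses one nuclear norm subgradient for a whole cluster. We let the subgradient vary with the observation so that it absorbs most of the noise, a device familiar from low rank matrix recovery \cite{candes}. What remains has to be carried by the edges of the graph.

A \emph{flow} on a graph is a family of matrices $F_{ij}=-F_{ji}$ that vanish off the edges. It \emph{routes} the demand $(b_i)$ if $\sum_jF_{ij}=b_i$ for every vertex $i$, and its \emph{congestion} is $\max_{i,j}\|F_{ij}\|_F$. The following proposition, proved in Appendix~\ref{app:graph}, replaces the clique assumption.

\begin{proposition}\label{prop:graph}
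Assume \eqref{ca}, and let $\chi_i$ be the number of cross edges at $i$ in the graph of Theorem~\ref{thm:upper}. There are a constant $C_0$ and a sequence $\zeta_n\to0$ such that the following hold w.h.p.
\begin{itemize}
\item[\rm(i)] There are at most $nk\Lambda^{-1/4-\epsilon/8}$ cross edges.
\item[\rm(ii)] For all $\alpha\in[K]$ and $B,\gamma\ge0$, every demand $(b_i)_{i\in\I_\alpha}$ with $\sum_ib_i=0$ and $\|b_i\|_F\le B+\gamma\chi_i$ can be routed inside $\I_\alpha$ with congestion at most $C_0B/k+\zeta_n\gamma$.
\end{itemize}
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
We work on the event of Proposition~\ref{prop:graph} and of the noise bounds \eqref{noise} in Appendix~\ref{app:std}. Let $(X^1,\dots,X^K)$ minimize \eqref{model} among families that are constant on each $\I_\alpha$. There are subgradients $U^{\alpha\beta}=-U^{\beta\alpha}\in\partial\|X^\alpha-X^\beta\|_F$ and $Z^\alpha\in\partial\|X^\alpha\|_*$ such that
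\begin{equation}\label{reduced}
G^\alpha:=M_\alpha+\bar E^\alpha-\bar T^\alpha=X^\alpha+\gamma_2Z^\alpha,\qquad\text{where }\ T_i:=\gamma_1\sum_{j:\,s_j\ne s_i}w_{ij}U^{s_is_j}.
\end{equation}
Thus $X^\alpha=\Prox_{\gamma_2}(G^\alpha)$ and $\|T_i\|_F\le\gamma_1\chi_i$. By Proposition~\ref{prop:graph}(i), \eqref{noise} and \eqref{scale},
\[
e_n:=\max_\alpha\big(\|\bar E^\alpha\|_2+\|\bar T^\alpha\|_F\big)\le C\tau\big(n^{-1/2}+\ell\Lambda^{-1/4-\epsilon/8}\big)=o(\Delta_*)=o(\tau/\ell).
\]
Weyl's inequality gives $\sigma_{r+1}(G^\alpha)\le e_n$, so ${\rm rank}(X^\alpha)\le r$.

{\bf Merging.} Fix $\alpha$. Let $\Pi_1,\Pi_2$ project onto the top $r$ left and right singular vectors of $G^\alpha$, and put $\mathcal P(N):=(I-\Pi_1)N(I-\Pi_2)$. For $i\in\I_\alpha$ define
\[
Z_i:=Z^\alpha+\gamma_2^{-1}\mathcal P(E_i-\bar E^\alpha).
\]
Then $\gamma_2Z_i=\gamma_2\Pi_1Z^\alpha\Pi_2+\mathcal P(G^\alpha+E_i-\bar E^\alpha)$. The two summands have orthogonal row spaces and orthogonal column spaces. The first has spectral norm at most $\gamma_2$, and the second at most $\tau+L+2e_n\le\gamma_2$. Hence $\|Z_i\|_2\le1$. Since $\mathcal P(X^\alpha)=0$, we also have $\langle Z_i,X^\alpha\rangle=\|X^\alpha\|_*$. Therefore $Z_i\in\partial\|X^\alpha\|_*$.

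The demand
\[
b_i:=(E_i-\bar E^\alpha)-\mathcal P(E_i-\bar E^\alpha)-(T_i-\bar T^\alpha),\qquad i\in\I_\alpha,
\]
sums to zero. As $\|N-\mathcal P(N)\|_F\le\sqrt{2r}\|N\|_2$, it satisfies $\|b_i\|_F\le C\tau+\gamma_1\chi_i$. Proposition~\ref{prop:graph}(ii) routes it by a flow $F$ with congestion at most $C\tau/k+\zeta_n\gamma_1\le\gamma_1$. So $F_{ij}/\gamma_1$ is a subgradient of $\|\cdot\|_F$ at zero, and \eqref{reduced} yields
\[
A_i-X^\alpha=T_i+\sum_{j\in\I_\alpha}F_{ij}+\gamma_2Z_i,\qquad i\in\I_\alpha .
\]
This is the optimality condition of \eqref{model}, and so $X_i^*=X^{s_i}$ for all $i$.

{\bf Distinguishing.} The matrix $N:=X^\alpha-\Prox_{\gamma_2}(M_\alpha)$ has rank at most $2r$. Proximal mappings are firmly nonexpansive, so
\[
\|N\|_F^2\le\langle\bar E^\alpha-\bar T^\alpha,N\rangle\le\sqrt{2r}\,e_n\|N\|_F .
\]
Moreover, $\Prox_{(1+\delta)\tau}$ is the composition of $\Prox_{\gamma_2}$ with the nonexpansive map $\Prox_{(1+\delta)\tau-\gamma_2}$. Condition \eqref{cb} now gives $\|X^\alpha-X^\beta\|_F\ge\delta\Delta_*-2\sqrt{2r}\,e_n>0$ for $\alpha\neq\beta$.
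\end{proof}

\section{Lower Bounds for Cluster Recovery}\label{sec:lower}
In this section $K=2$. We show that neither the separation $\Delta_*$ nor the spectral level $\tau$ in Theorem~\ref{thm:upper} can be lowered.

\subsection{Failure of Exact Recovery for All Monotone Weights}
The next theorem holds on a single event for all choices of $\psi,\gamma_1,\gamma_2$. These may therefore be selected after seeing both the data and the true labels. The proof is given in Section~\ref{sec:prooflower}.

\begin{theorem}\label{thm:lower}
Assume \eqref{ass} and $K=2$. There is $c_0>0$, depending only on $a$, with the following property. Fix $\epsilon,\delta\in(0,1)$. Then w.h.p., simultaneously for all monotone weights and all $\gamma_1,\gamma_2\ge0$, exact recovery fails in each of these cases:
\begin{itemize}
\item[\rm(i)] $\Delta^2\le(1-\epsilon)\Delta_*^2$;
\item[\rm(ii)] $\Delta^4\le c_0\sigma^4d\log n$ and $\gamma_2\le(1-\delta)\tau$;
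\item[\rm(iii)] $\Delta^4\le c_0\sigma^4d\log n$ and $\max\{\|M_1\|_2,\|M_2\|_2\}\le(1-\delta)\tau$.
\end{itemize}
\end{theorem}

\subsection{Sharp Thresholds}
We say that lrCC \emph{succeeds} if the tuning of Theorem~\ref{thm:upper} gives exact recovery w.h.p.\ for every sufficiently small fixed $\kappa>0$. We say that it \emph{fails} if w.h.p.\ no monotone weights and penalty parameters give exact recovery.

\begin{corollary}\label{cor}
Assume \eqref{ass} and $K=2$, and fix $\epsilon,\delta\in(0,1)$.
\begin{itemize}
\item[\rm(i)] Suppose that all nonzero singular values of $M_1$ and $M_2$ are at least $(1+\delta)\tau$. Then lrCC succeeds if $\Delta^2\ge(1+\epsilon)\Delta_*^2$, and fails if $\Delta^2\le(1-\epsilon)\Delta_*^2$.
\item[\rm(ii)] Suppose that $M_2=-M_1$ and $d_1/d_2=o(\log n)$. Then lrCC succeeds if $\|M_1\|_2\ge(1+\epsilon)\tau$, and fails if $\|M_1\|_2\le(1-\epsilon)\tau$.
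\end{itemize}
\end{corollary}

\begin{remark}
If the conditions of \cite[Theorem~2.1]{lin} hold for some $\gamma_2$, they also hold for $\gamma_2=0$, where they imply exact recovery by \cite[Theorem~5]{sun}. By Theorem~\ref{thm:lower}(ii), w.h.p.\ no monotone weights satisfy them when $\Delta^4\le c_0\sigma^4d\log n$. In the setting of Corollary~\ref{cor}(i), the true threshold is thus smaller than anything those conditions can certify, by a factor of at least $c\sqrt{\log n/\log\Lambda}$.

The informal discussion after \cite[(2.2)]{lin} suggests that a polylogarithmic separation suffices for uniform weights. It rests on a polylogarithmic estimate of within-cluster distances, whereas these distances are $(1+o(1))\sigma\sqrt{2d}$. Under \eqref{ass}, Theorem~\ref{thm:lower}(i) excludes such a guarantee.
\end{remark}

\begin{remark}
These limits belong to the method and not to the clustering problem. For opposite means, Ndaoud \cite{ndaoud} achieves exact recovery in polynomial time, without using the rank, once $\Delta^2\ge C\sigma^2(\log n+\sqrt{d\log n/n})$. Under \eqref{ass}, this is smaller than $\Delta_*^2$ by a power of $n$.
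\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{sec:prooflower}
By passing to subsequences, we may assume that $d_2/d_1$ converges. Define
\[
\cut(w):=\sum_{i\in\I_1,\,j\in\I_2}w_{ij},\qquad \lambda:=\gamma_1\cut(w)\Big(\frac1{n_1}+\frac1{n_2}\Big),\qquad\omega_i:=\gamma_1\sum_{j\ne i}w_{ij}.
\]
The proof rests on two propositions. The first shows that merging forces many $\omega_i$ to be large, while distinguishing forces $\lambda$ to be small. It applies to arbitrary weights and is proved in Appendix~\ref{app:nec}.

\begin{proposition}\label{prop:nec}
Suppose that $\Delta=o(\sqrt d)$, and fix $\delta\in(0,1)$. Then w.h.p.\ the following hold for all nonnegative weights and penalty parameters that give exact recovery.
\begin{itemize}
\item[\rm(i)] If $\gamma_2\le(1-\delta)\tau$, then $\lambda\le\Delta+C\sqrt{d/n}$, and $\omega_i\ge c\sqrt d$ for at least $n/2$ indices.
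\item[\rm(ii)] If $\gamma_2\ge\tau/2$, then $\lambda\le2\Delta+C\tau/\sqrt n$, and $\omega_i\ge\tau/10$ for at least $\pi_{\min}n/3$ indices.
\item[\rm(iii)] $\gamma_2\le\max_\alpha\|M_\alpha\|_2+C\tau/\sqrt n$.
\end{itemize}
\end{proposition}

The second shows that monotone weights with many large degrees must have a large cut. It is proved in Appendix~\ref{app:cut}. Put
\begin{equation}\label{q}
\mu:=\frac{\Delta^2}{\sqrt{6d}},\qquad q:=\frac{\pi_{\min}}2\exp\Big(-\mu\sqrt{2L}-\frac{\mu^2}2\Big).
\end{equation}

\begin{proposition}\label{prop:cut}
Suppose that $q\ge n^{-1/30}$, and fix $\vartheta>0$. Then w.h.p., for all monotone weights and all $B\ge0$, if $\sum_{j\neq i}w_{ij}\ge B$ for at least $4\vartheta n$ indices $i$, then $\cut(w)\ge\vartheta qnB/7$.
\end{proposition}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Since $\Delta_*^4=o(dL)$, all three cases have $\Delta^4\le c_0dL$, that is, $\mu^2\le c_0L/6$. We choose $c_0$ so small that this implies $q\ge\max\{n^{-1/30},n^{-a/5}\}$ for large $n$. In particular $q\ge d^{-1/5}$. The weights $\gamma_1w$ are monotone, and $\lambda\ge\cut(\gamma_1w)/n$. Proposition~\ref{prop:cut} with $\vartheta=\pi_{\min}/12$ therefore shows that w.h.p.
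\begin{equation}\label{link}
\omega_i\ge B\ \text{ for at least }\pi_{\min}n/3\text{ indices}\quad\Longrightarrow\quad\lambda\ge cqB .
\end{equation}

(ii) If exact recovery holds, then Proposition~\ref{prop:nec}(i) and \eqref{link} give
\[
cq\le\Delta/\sqrt d+Cn^{-1/2}\le C(L/d)^{1/4}+Cn^{-1/2}=o(q),
\]
which is impossible.

(iii) If exact recovery holds, Proposition~\ref{prop:nec}(iii) gives $\gamma_2\le(1-\delta/2)\tau$. This contradicts (ii) applied with $\delta/2$.

(i) By (ii) with $\delta=1/2$, exact recovery requires $\gamma_2\ge\tau/2$. Then Proposition~\ref{prop:nec}(ii), \eqref{link} and \eqref{scale} give
\[
q\le C(\Delta_*/\tau+n^{-1/2})=\Lambda^{-1/4+o(1)}.
\]
On the other hand, $\Delta^2\le(1-\epsilon)\Delta_*^2$ means that $\mu\sqrt{2L}\le(1-\epsilon)\ell/4$, and then $\mu^2\le\ell^2/L=o(\ell)$. Hence $q\ge\Lambda^{-(1-\epsilon)/4-o(1)}$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
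(i) Failure is Theorem~\ref{thm:lower}(i). For success, \eqref{ca} holds with $\epsilon/2$ in place of $\epsilon$ when $\kappa$ is small. To check \eqref{cb}, put $\delta':=\delta/(2+2\delta)$ and $\varphi(t):={\rm sign}(t)(|t|-(1+\delta')\tau)_+$. On the set $\{0\}\cup\{|t|\ge(1+\delta)\tau\}$ we have $|\varphi(t)-\varphi(t')|\ge\delta'|t-t'|$. For symmetric matrices $N,N'$ with orthonormal eigenpairs $(t_m,u_m)$ and $(t'_{m'},u'_{m'})$,
\[
\|\varphi(N)-\varphi(N')\|_F^2=\sum_{m,m'}\big(\varphi(t_m)-\varphi(t'_{m'})\big)^2\langle u_m,u'_{m'}\rangle^2 ,
\]
and the same identity holds with $\varphi$ replaced by the identity map. Applying both to the matrices $\left(\begin{smallmatrix}0&M_\alpha\\M_\alpha^\intercal&0\end{smallmatrix}\right)$ gives
\[
\|\Prox_{(1+\delta')\tau}(M_1)-\Prox_{(1+\delta')\tau}(M_2)\|_F\ge\delta'\Delta\ge\delta'\Delta_* .
\]

(ii) If $\|M_1\|_2\ge(1+\epsilon)\tau$, then $\Delta\ge2\tau$, and the means thresholded at $(1+\epsilon/2)\tau$ are at least $\epsilon\tau$ apart. Since $\Delta_*=o(\tau)$, both \eqref{ca} and \eqref{cb} hold. If $\|M_1\|_2\le(1-\epsilon)\tau$, then $\Delta^4\le16r^2\tau^4=O(d_1^2)=o(dL)$, and Theorem~\ref{thm:lower}(iii) applies.
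\end{proof}

\section{Conclusion}\label{sec:concl}
For two Gaussian clusters satisfying \eqref{ass}, whose means have all nonzero singular values a fixed factor above $\tau$, we have found the exact recovery threshold of optimally tuned lrCC with monotone weights. The nuclear norm improves on the vector based model by an unbounded factor, but a polynomial gap to the best clustering algorithms remains. The statements are asymptotic, and for square matrices the relative error terms decay very slowly, on the scale of $\log\log n$. The lower bounds do not cover weights outside the monotone class, such as mutual nearest neighbor graphs or weights computed from a spectral embedding. Growing ranks and polynomial aspect ratios are also left open.

\appendix
\section{Auxiliary Results}
Recall that $\sigma=1$. Throughout the appendices, $\eta:=d^{-1/5}\le n^{-a/5}$.

\subsection{Standard Estimates}\label{app:std}
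By Bernstein's inequality, a sum $N$ of independent $[0,1]$-valued variables satisfies
\begin{equation}\label{binom}
0.9\,\EE N-L^2\le N\le1.1\,\EE N+L^2\quad\text{w.o.p.}
\end{equation}
For $m_1\ge m_2$, the singular values of an $m_1\times m_2$ standard Gaussian matrix lie in
\begin{equation}\label{DS}
[\sqrt{m_1}-\sqrt{m_2}-t,\ \sqrt{m_1}+\sqrt{m_2}+t]
\end{equation}
with probability at least $1-2e^{-t^2/2}$ \cite[Theorem~II.13]{davidson}. Hence w.o.p., for all $i$ and $\alpha$,
\begin{equation}\label{noise}
n_\alpha\ge\frac{\pi_{\min}n}2,\qquad\|E_i\|_2\le\tau+L,\qquad\|\bar E^\alpha\|_2\le\frac{C\tau}{\sqrt n},\qquad\|\bar E^\alpha\|_F\le C\sqrt{\frac dn}.
\end{equation}
The normal hazard rate at $t$ lies between $t$ and $1+t_+$. Therefore
\begin{equation}\label{hazard}
\begin{aligned}
&\Pb(t+u)\le e^{-tu}\,\Pb(t)&&\text{for }t,u\ge0,\\
&\Pb(t+O(\eta))=(1+O(\eta L))\Pb(t)&&\text{for }t\le2L.
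\end{aligned}
\end{equation}

\subsection{Pairwise Distances of Gaussian Samples}
Let $\Theta_j:=E_j/\|E_j\|_F$. For $i\ne j$ define
\[
h_j:=\frac{d-\|E_j\|_F^2}{\sqrt{2d}},\qquad g_{ij}:=\sqrt d\,\langle\Theta_i,\Theta_j\rangle,\qquad Y_{ij}:=\frac{h_j+\sqrt2\,g_{ij}}{\sqrt3},
\]
and the \emph{score}
\[
S_{ij}:=\frac{\|E_i\|_F^2+d-\|A_i-A_j\|_F^2}{\sqrt{6d}} .
\]
The nearest neighbors of $i$ are the indices $j$ with the largest scores. Given $E_i$, the pairs $(h_j,g_{ij})$, $j\ne i$, are i.i.d.\ with independent components, and their law does not depend on $E_i$. Likewise, the variables $g_{ij}$, $i\ne j$, are i.i.d.\ and independent of $E_j$. We write $h,g,Y$ for generic copies.

\begin{lemma}\label{lem:score}
\begin{itemize}
\item[\rm(i)] For $t\ge0$, both $\EE e^{th}$ and $\EE e^{tg}$ are at most $e^{t^2/2}$.
\item[\rm(ii)] W.o.p., for all $i\ne j$, we have $|h_j|\le L$, $|g_{ij}|\le L$ and
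\[
S_{ij}=Y_{ij}-\frac{\Delta_{ij}^2+O(L\Delta_{ij}+L^2)}{\sqrt{6d}},\qquad\Delta_{ij}:=\|M_{s_i}-M_{s_j}\|_F.
\]
In particular, $S_{ij}\le Y_{ij}+\eta$ for all pairs, and $|S_{ij}-Y_{ij}|\le\eta$ if $s_i=s_j$.
\item[\rm(iii)] Uniformly for $t\le2L$ and $1\le y\le2\sqrt L$,
\[
\PP(g\ge t)=(1+O(\eta L))\Pb(t)+O(n^{-10}),\qquad\PP(Y\ge y)=(1+o(1))\Pb(y).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $u=t/\sqrt{2d}$, we have $\EE e^{th}=(e^u/\sqrt{1+2u})^d\le e^{du^2}$. The standard normal variable $\langle\Theta_i,E_j\rangle$ is the product of the independent variables $g_{ij}$ and $\|E_j\|_F/\sqrt d$. By Jensen's inequality, the even moments of the symmetric variable $g$ are therefore at most the Gaussian ones.

(ii) The bounds on $h_j$ and $g_{ij}$ follow from Bernstein's inequality and (i). They give $\|E_i\|_F\|E_j\|_F=d+O(L\sqrt d)$, and hence
\[
\|E_i-E_j\|_F^2=\|E_i\|_F^2+d-\sqrt{6d}\,Y_{ij}+O(L^2).
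\]
Also $|\langle E_j,M_\alpha-M_\beta\rangle|\le L\|M_\alpha-M_\beta\|_F$ for all $j,\alpha,\beta$ w.o.p. Expanding $\|A_i-A_j\|_F^2$ proves the claim.

(iii) W.o.p., $g_{ij}=\langle\Theta_i,E_j\rangle+O(L^2/\sqrt d)$. With \eqref{hazard}, this gives the first estimate. For the second, we may take all entries of $\Theta_i$ equal to $d^{-1/2}$. If $\xi_1,\dots,\xi_d$ are the entries of $E_j$, then w.o.p.
\[
Y_{ij}=(6d)^{-1/2}\sum_{m=1}^d(1-\xi_m^2+2\xi_m)+O(\eta).
\]
The summands are i.i.d.\ with mean zero, variance $6$ and a moment generating function that is finite near zero. By Cram\'er's theorem \cite[Chapter~VIII]{petrov}, such a normalized sum has upper tail $(1+o(1))\Pb(y)$ uniformly for $0\le y=o(d^{1/6})$. We conclude by \eqref{hazard}.
\end{proof}

\section{Proofs of Propositions}
\subsection{Proof of Proposition~\ref{prop:graph}}\label{app:graph}
Routing along a rapidly mixing random walk is a known idea \cite{lawler}, and expansion of high dimensional geometric graphs on the sphere is studied in \cite{liu}. The additional difficulty here is that observations of small norm have very large degrees, the hub phenomenon of \cite{radovanovic}. We condition throughout on labels with $n_\alpha\ge\pi_{\min}n/2$ for all $\alpha$.

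\medskip
{\bf Step 1: Cross edges.} Define $z_-<z<y$ by
\[
n\Pb(z_-)=\frac{4k}{\pi_{\min}},\qquad n\Pb(z)=\frac k2,\qquad y:=z+\Big(1+\frac\epsilon2\Big)\frac{\ell}{4z}.
\]
All three equal $(1+o(1))\sqrt{2(1-\kappa)L}$, and $z-z_-=O(1/z)$ by \eqref{hazard}. Lemma~\ref{lem:score}(iii), \eqref{binom} and \eqref{hazard} show that w.o.p.\ every $i$ has
\begin{itemize}
\item at most $k$ indices $j$ with $Y_{ij}\ge z-2\eta$;
\item at least $k$ indices $j$ in its own cluster with $Y_{ij}\ge z_-$;
\item at most $k\Lambda^{-1/4-\epsilon/8}$ indices $j$ with $Y_{ij}\ge y$.
\end{itemize}
Write $i\to j$ if $s_i=s_j$ and $Y_{ij}\ge z$. By the first property and Lemma~\ref{lem:score}(ii), $i\to j$ implies $\rho_i(j)\le k$, so these pairs are edges of the graph.

By the second property, $\rho_i(j)\le k$ implies $S_{ij}\ge z_--\eta$. Condition \eqref{ca} gives $\Delta^2/\sqrt{6d}\ge(1+\epsilon-o(1))\ell/(4z)$ and $L=o(\Delta)$. Since $\ell\to\infty$, Lemma~\ref{lem:score}(ii) shows that a cross pair with $\rho_i(j)\le k$ has $Y_{ij}\ge y$. The third property now proves (i).

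\medskip
{\bf Step 2: Cross degrees.} Put $t_j:=(\sqrt3z-h_j)/\sqrt2$ and
\[
p_j:=\PP(Y_{ij}\ge z\mid E_j)=\PP(g_{ij}\ge t_j\mid E_j),\qquad\text{so that }\ \EE p_j=(1+o(1))\frac k{2n}.
\]
By Lemma~\ref{lem:score}(i), $\max_jh_j\le(1+u)\sqrt{2L}$ w.h.p.\ for every fixed $u>0$. Since $3(1-\kappa)>1$, w.h.p.\ we have $c\sqrt L\le t_j\le L$ for all $j$. Given such an $E_j$, Lemma~\ref{lem:score}(iii) and \eqref{hazard} yield
\[
\PP(Y_{ij}\ge y\mid E_j)\le2e^{-c\ell}p_j+O(n^{-10}).
\]
Applying \eqref{binom} to the number of such $i$, and using Step 1, we get w.h.p.
\begin{equation}\label{crossdeg}
\chi_j\le k\Lambda^{-1/4}+3e^{-c\ell}np_j+2L^2\le o(1)\,(k+np_j)\qquad\text{for all }j,
\end{equation}
with a deterministic $o(1)$.

\medskip
{\bf Step 3: Expansion.} Call $j$ a \emph{hub} if $p_j\ge k/(4n)$. Then
\[
\PP(Y_{ij}\ge z,\ j\text{ is a hub}\mid E_i)\ge\EE p_j-\frac k{4n}\ge\frac k{5n}.
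\]
Split $\I_\alpha$, independently of the noise, into three parts $V_1,V_2,V_3$ whose sizes differ by at most one. Let $V$ be one of them, let $J$ be the set of hubs in $V$, and put $R:=\I_\alpha\setminus V$. Consider the bipartite graph with adjacency matrix $H=(\mathbf 1\{i\to j\})_{i\in R,j\in J}$. By \eqref{binom} and Step 1, w.o.p.
\begin{equation}\label{degrees}
ck\le\deg i\le k\quad(i\in R),\qquad\deg j\ge cnp_j\quad(j\in J),\qquad\sum_{j\in V}p_j\le k,
\end{equation}
where degrees refer to $H$.

Condition on $(E_j)_{j\in V}$ satisfying the last inequality and $|h_j|,|g_{jj'}|\le L$ for distinct $j,j'\in V$. The vectors
\[
x_i:=\big((H_{ij}-p_j)/\sqrt{p_j}\big)_{j\in J},\qquad i\in R,
\]
are then i.i.d.\ and centered. For distinct $j,j'\in J$, the variables $g_{ij},g_{ij'}$ are w.o.p.\ within $O(L^2/\sqrt d)$ of $\langle E_i,\Theta_j\rangle,\langle E_i,\Theta_{j'}\rangle$. Replacing $\Theta_{j'}$ by its normalized component orthogonal to $\Theta_j$ makes these two normal variables independent, and w.o.p.\ changes the second by $O(L^2/\sqrt d)$. Since $p_j,p_{j'}\ge1/n$, Lemma~\ref{lem:score}(iii) and \eqref{hazard} give
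\[
\EE H_{ij}H_{ij'}=(1+O(n^{-c}))\,p_jp_{j'}.
\]
Thus $\EE x_ix_i^\intercal$ has diagonal entries at most $1$ and off-diagonal entries $O(n^{-c})\sqrt{p_jp_{j'}}$. Its spectral norm is at most $1+Cn^{-c}k$. Moreover, if $\deg i\le k$, then
\[
\|x_i\|^2\le\sum_{j\in J}(H_{ij}/p_j+p_j)\le5n .
\]

We use the matrix Chernoff inequality \cite[Section~5]{tropp}: if independent positive semidefinite matrices of order at most $n$ have norms at most $R_0$, and their expected sum has norm at most $m$, then their sum has norm at least $t\ge em$ with probability at most $n(em/t)^{t/R_0}$. Apply it to $x_ix_i^\intercal\mathbf 1\{\deg i\le k\}$ with $R_0=5n$, $m=n(1+Cn^{-c}k)$ and $t=2em+5nL^2$. Since $k\ge n^\kappa$, after decreasing $c$ we obtain
\[
\Big\|\sum_{i\in R}x_ix_i^\intercal\Big\|_2\le n^{1-c}k\quad\text{w.o.p.}
\]
Let $D_R,D_J$ be the diagonal degree matrices and $p=(p_j)_{j\in J}$. As $\mathbf 1p^\intercal$ has rank one, \eqref{degrees} gives
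\[
\sigma_2\big(D_R^{-1/2}HD_J^{-1/2}\big)^2\le\big\|D_R^{-1/2}(H-\mathbf 1p^\intercal)D_J^{-1/2}\big\|_2^2\le Cn^{-c}.
\]
The stochastic matrix $Q:=D_R^{-1}HD_J^{-1}H^\intercal$ is reversible with respect to the probability vector $\varpi_i\propto\deg i$. Its nonzero eigenvalues are the squares of the nonzero singular values of $D_R^{-1/2}HD_J^{-1/2}$. The $\varpi_i$ are comparable, so the spectral decomposition gives, with a smaller $c$,
\begin{equation}\label{mix}
|Q^t(i,i')-\varpi_{i'}|\le Cn^{-ct}\qquad\text{for all }i,i'\in R\text{ and }t\ge1.
\end{equation}

\medskip
{\bf Step 4: Routing.} The rest of the argument is deterministic. \emph{Sending} $N$ from $i$ to $j$ means adding $N$ to $F_{ij}$ and $-N$ to $F_{ji}$. This moves $N$ of the outstanding demand from $i$ to $j$.

First let $b$ be a demand on $R$ with sum zero, and put $|b|:=\max_i\|b_i\|_F/\deg i$. In one round, every $i\in R$ sends $b_i/\deg i$ along each of its edges in $H$. Then every $j\in J$ returns the average of what it received along each of its edges. The round has congestion at most $2|b|$. It leaves the demand $Q^\intercal b$ on $R$, and $|Q^\intercal b|\le|b|$ because the round only takes averages. By \eqref{mix} and $\sum_ib_i=0$,
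\[
|(Q^\intercal)^tb|\le\min\{1,Cn^{1-ct}\}\,|b|.
\]
These bounds sum over $t$ to $O(|b|)$. Repeating the round indefinitely therefore routes $b$ with congestion at most $C\max_i\|b_i\|_F/k$.

The same bound holds, with a larger $C$, for any demand on $\I_\alpha$ with sum zero. Indeed, let $b'$ equal $b$ on $V_1$, equal $-|V_2|^{-1}\sum_{i\in V_1}b_i$ on $V_2$, and vanish on $V_3$. Then $b'$ and $b-b'$ have sum zero and are supported on $\I_\alpha\setminus V_3$ and $\I_\alpha\setminus V_1$, respectively.

Finally, let $b$ be as in (ii). By \eqref{crossdeg}, $\|b_j\|_F\le b_0(k+np_j)$ with $b_0=B/k+o(1)\gamma$. This is at most $5b_0np_j$ at a hub and at most $2b_0k$ elsewhere. Every hub $j$ sends its original demand in equal shares to the indices $i$ with $i\to j$. By \eqref{degrees}, each share has norm at most $Cb_0$. Each edge carries at most two shares, and by Step 1 each vertex receives at most $k$. The outstanding demand thus has sum zero and entries of norm at most $Cb_0k$, so it can be routed with congestion $Cb_0$. This proves (ii).\qed

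\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}
We work on the event \eqref{noise} and on two further events, described below, that depend only on the noise. Suppose that $X_i^*=X^{s_i}$ with $X^1\ne X^2$, and put $U:=(X^1-X^2)/\|X^1-X^2\|_F$. The optimality condition of \eqref{model} reads
\begin{equation}\label{kkt}
A_i-X^{s_i}=F_i+\gamma_2Z_i,\qquad F_i:=\gamma_1\sum_{j\ne i}w_{ij}U_{ij},
\end{equation}
where $Z_i\in\partial\|X^{s_i}\|_*$, $U_{ij}=-U_{ji}$, $\|U_{ij}\|_F\le1$, and $U_{ij}=U$ for $i\in\I_1$, $j\in\I_2$. In particular $\|F_i\|_F\le\omega_i$. Let $\lambda_\alpha:=\gamma_1\cut(w)/n_\alpha$, so that $\lambda=\lambda_1+\lambda_2$. Averaging \eqref{kkt} over each cluster gives
\begin{equation}\label{avg}
\bar A^1-\lambda_1U=X^1+\gamma_2\bar Z^1,\qquad\bar A^2+\lambda_2U=X^2+\gamma_2\bar Z^2,
\end{equation}
with $\bar Z^\alpha\in\partial\|X^\alpha\|_*$. Thus $X^\alpha=\Prox_{\gamma_2}(M_\alpha+\bar E^\alpha\mp\lambda_\alpha U)$. Subtract the two equations and take the inner product with $U$. Monotonicity of the subdifferential gives
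\begin{equation}\label{lam}
\lambda\le\Delta+\langle\bar E^1-\bar E^2,U\rangle .
\end{equation}

(i) The bound on $\lambda$ follows from \eqref{lam} and \eqref{noise}. By nonexpansiveness,
\[
\|X^\alpha-M_\alpha\|_F\le\sqrt r\,\gamma_2+\|\bar E^\alpha\|_F+\lambda=o(\sqrt d),
\]
where we used $d_2\to\infty$, a consequence of \eqref{ass}. So \eqref{kkt} and $\|\gamma_2Z_i\|_2\le(1-\delta)\tau$ yield
\[
\omega_i\ge\|E_i-\gamma_2Z_i\|_F-o(\sqrt d)\ge\|\Prox_{(1-\delta)\tau}(E_i)\|_F-o(\sqrt d).
\]
The empirical distribution of the singular values of $E_i/\tau$ converges in probability to a law whose support has right endpoint $1$. This is the Marchenko--Pastur theorem \cite[Chapter~3]{bai} if $\lim d_2/d_1>0$, and it follows from \eqref{DS} otherwise. Hence each $E_i$ has w.h.p.\ at least $cd_2$ singular values above $(1-\delta/2)\tau$, in which case $\|\Prox_{(1-\delta)\tau}(E_i)\|_F\ge c\sqrt d$. By Markov's inequality, w.h.p.\ this holds for at least $n/2$ indices.

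(ii) By Weyl's inequality,
\[
\sigma_{r+m}(M_\alpha+\bar E^\alpha\mp\lambda_\alpha U)\le\tau/4+\lambda_\alpha/\sqrt m .
\]
As $\gamma_2\ge\tau/2$, it follows that ${\rm rank}(X^\alpha)\le r+16\lambda_\alpha^2/\tau^2$. Therefore $\|U\|_*\le\sqrt{{\rm rank}(U)}\le\sqrt{2r}+4\lambda/\tau$, and \eqref{lam} gives
\[
\lambda\le\Delta+\frac{C\tau}{\sqrt n}\Big(\sqrt{2r}+\frac{4\lambda}\tau\Big).
\]
Rearranging proves the bound on $\lambda$.

At least one centroid $X^\alpha$ is nonzero. Let $u,v$ be a pair of its top left and right singular vectors. Every $Z\in\partial\|X^\alpha\|_*$ satisfies $Zv=u$ \cite{watson}. Hence \eqref{kkt} gives
\[
\|(E_i-E_j)v\|=\|(F_i-F_j)v\|\le\omega_i+\omega_j,\qquad i,j\in\I_\alpha .
\]
For four distinct indices $i,j,i',j'$, stacking $(E_i-E_j)/\sqrt2$ on $(E_{i'}-E_{j'})/\sqrt2$ gives a $2d_1\times d_2$ standard Gaussian matrix. By \eqref{DS}, w.o.p.\ all these matrices have smallest singular value at least $0.4\sqrt{d_1}$. For four indices in $\I_\alpha$ we conclude that
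\[
(\omega_i+\omega_j)^2+(\omega_{i'}+\omega_{j'})^2\ge0.32\,d_1 .
\]
So all but at most three indices of $\I_\alpha$ have $\omega_i\ge\sqrt{d_1}/5\ge\tau/10$.

(iii) Take the inner products of the equations in \eqref{avg} with $n_1X^1$ and $n_2X^2$, and add them:
\[
\sum_\alpha n_\alpha\langle\bar A^\alpha,X^\alpha\rangle=\sum_\alpha n_\alpha\big(\|X^\alpha\|_F^2+\gamma_2\|X^\alpha\|_*\big)+\gamma_1\cut(w)\|X^1-X^2\|_F .
\]
The left side is at most $\max_\alpha\|\bar A^\alpha\|_2\sum_\alpha n_\alpha\|X^\alpha\|_*$, and the centroids are not both zero. Thus $\gamma_2\le\max_\alpha\|\bar A^\alpha\|_2$, and \eqref{noise} finishes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:cut}}\label{app:cut}
The assumption on $q$ implies $\mu\le\sqrt L$. Put $m_0:=\lceil L^3/q\rceil\le n^{1/30+o(1)}$.

\medskip
{\bf Step 1: Labels given the distances from one observation.} Let $\mathcal F_i$ be generated by $s_i$, $E_i$ and $(S_{ij})_{j\ne i}$. Let $\mathcal A_i\in\mathcal F_i$ be the event that
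\[
|h_i|\le L,\qquad|\langle E_i,M_1-M_2\rangle|\le L\Delta,\qquad\max_j|S_{ij}|\le3L,\qquad\#\{j\mid S_{ij}>\sqrt{2L}\}\le2L^2 .
\]
Since $n\Pb(\sqrt{2L}-\eta)=o(1)$, Lemma~\ref{lem:score} and \eqref{binom} show that $\mathcal A_i$ holds w.o.p., and that
\begin{equation}\label{fewhigh}
\EE\,\#\{j\mid S_{ij}>\sqrt{2L}\}=o(1).
\end{equation}

Given $(s_i,E_i)$, the pairs $(s_j,S_{ij})$ are independent. So the labels $s_j$, $j\ne i$, are independent given $\mathcal F_i$. Given $(s_i,E_i,s_j)$, the variable $x:=\|A_i-A_j\|_F^2$ is noncentral chi-square with $d$ degrees of freedom. Its noncentrality is $\phi_0:=\|E_i\|_F^2$ if $s_j=s_i$, and $\phi_1:=\|E_i+M_{s_i}-M_{3-s_i}\|_F^2$ otherwise. With $\nu=d/2-1$ and the modified Bessel function $I_\nu$, its density is
\[
f(x;\phi)=\tfrac12e^{-(x+\phi)/2}(x/\phi)^{\nu/2}I_\nu(\sqrt{\phi x}).
\]
We use the identity $I_\nu'(t)=I_{\nu+1}(t)+\nu I_\nu(t)/t$ and the following bounds, valid for $\nu\ge0$ and $t>0$ \cite{amos}:
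\[
\frac t{\nu+1+\sqrt{t^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(t)}{I_\nu(t)}\le\frac t{\nu+\sqrt{t^2+\nu^2}} .
\]
They show that, for some $d'\in[d-2,d]$,
\[
\partial_\phi\log f(x;\phi)=-\frac12+\frac x{d'+\sqrt{d'^2+4\phi x}} .
\]
On $\mathcal A_i$ we have $x=2d+O(L\sqrt d)$ and $\phi_1-\phi_0=\sqrt{6d}\,(\mu+O(\eta))$, and every $\phi$ between $\phi_0$ and $\phi_1$ equals $d+O(L\sqrt d)$. In this range, Taylor expansion gives
\[
\partial_\phi\log f(x;\phi)=\frac{x-\phi-d}{6d}+O(L^2/d).
\]
Integrating, and using $x-\phi_0-d=-\sqrt{6d}\,S_{ij}$, we obtain
\[
\log\frac{f(x;\phi_1)}{f(x;\phi_0)}=-\mu S_{ij}-\frac{\mu^2}2+o(1).
\]
If $S_{ij}\le\sqrt{2L}$, the posterior odds of $s_j\ne s_i$ are therefore at least $(2-o(1))q$. As $q\le1/4$, we conclude that
\begin{equation}\label{post}
\PP(s_j\ne s_i\mid\mathcal F_i)\ge q\qquad\text{on }\ \mathcal A_i\cap\{S_{ij}\le\sqrt{2L}\}.
\end{equation}

The order of the neighbors of $i$ is $\mathcal F_i$-measurable. For $m\ge m_0$ we have $0.9q(m-2L^2)-L^2\ge qm/2$. So \eqref{post} and \eqref{binom} imply that w.o.p.
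\begin{equation}\label{long}
\#\{j\mid\rho_i(j)\le m,\ s_j\ne s_i\}\ge qm/2\qquad\text{for all }i\text{ and all }m_0\le m<n .
\end{equation}

\medskip
{\bf Step 2: The first $m_0$ neighbors.} For $m\le m_0$, let $N_m(t)$ count the indices $i$ whose $m$-th nearest neighbor is within distance $t$. Let $N_m^\times(t)$ count those for which this neighbor also lies in the other cluster. We claim that w.h.p., for all $t_1,\dots,t_{m_0}$,
\begin{equation}\label{short}
\sum_{m\le m_0}N_m^\times(t_m)\ge q\sum_{m\le m_0}N_m(t_m)-o(qn).
\end{equation}
By \eqref{post},
\[
\EE N_m^\times(t)\ge q\,\EE N_m(t)-qn\,\PP(\mathcal A_1^c)-qn\,\PP\big(\text{the $m$-th largest }S_{1j}\text{ exceeds }\sqrt{2L}\big).
\]
By \eqref{fewhigh}, the error terms sum over $m\le m_0$ to $o(qn)$. So \eqref{short} holds for the expectations, and it remains to prove uniform concentration.

Let $W_j:=\#\{i\mid\rho_i(j)\le m_0\}$ and $y_1:=\sqrt{1.8L}$. Since $n\Pb(y_1+2\eta)=n^{0.1-o(1)}$, w.o.p.\ every $i$ has at least $m_0$ indices $j$ in its own cluster with $Y_{ij}\ge y_1+2\eta$. By Lemma~\ref{lem:score}(ii), it follows that $W_j\le\#\{i\mid Y_{ij}\ge y_1\}$ w.o.p. Now
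\[
Y_{21}+Y_{31}=\frac{2h_1+\sqrt2\,g_{21}+\sqrt2\,g_{31}}{\sqrt3}
\]
is a sum of three independent terms. Lemma~\ref{lem:score}(i) and Chernoff's bound give
\[
\PP(Y_{21}\ge y_1)\le n^{-0.9},\qquad\PP(Y_{21}+Y_{31}\ge2y_1)\le e^{-3y_1^2/4}=n^{-1.35}.
\]
Hence $\EE W_j^2\le Cn^{0.65}$.

Resampling $(s_j,E_j)$ affects the contribution of $i\ne j$ to $N_m(t)$ or $N_m^\times(t)$ only if $\rho_i(j)\le m_0$ before or after resampling. So either count changes by at most $1+W_j+W_j'$, where $W_j'$ has the law of $W_j$. The Efron--Stein inequality \cite[Theorem~3.1]{boucheron} bounds the variance by half the sum over $j$ of the expected squared changes. Both counts therefore have variance at most $Cn^{1.65}$.

Each count is nondecreasing in $t$ and has a continuous expectation with values in $[0,n]$. Put $\Gamma:=\lceil m_0L/q\rceil$. For each count, choose at most $\Gamma+2$ grid points, including $\pm\infty$, between which its expectation increases by at most $n/\Gamma$. Apply Chebyshev's inequality at the grid points and monotonicity between them. All $2m_0$ counts are then within $2n/\Gamma$ of their expectations for all $t$, except with probability at most
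\[
Cm_0\Gamma^3n^{-0.35}\le CL^{15}q^{-7}n^{-0.35}=o(1).
\]
The total error is at most $4m_0n/\Gamma\le4qn/L$, which proves \eqref{short}.

\medskip
{\bf Step 3: Monotone weights.} Assume \eqref{long} and \eqref{short}, and let $w$ be given by $\psi$. For $u\ge0$, put $\mathcal E_u:=\{\{i,j\}\mid w_{ij}>u\}$. Call an ordered pair $(i,j)$ an \emph{arc} if $\psi(\|A_i-A_j\|_F,\rho_i(j))>u$. Then $\{i,j\}\in\mathcal E_u$ exactly when $(i,j)$ or $(j,i)$ is an arc.

By monotonicity of $\psi$, the arcs leaving $i$ go to its first $m_i$ neighbors, for some $m_i\ge0$. Also, for each $m$, the arcs with $\rho_i(j)=m$ are exactly the pairs of that rank whose distance is at most some $t_m$. Let $N^\times$ be the number of cross arcs. Then \eqref{long} and \eqref{short} give
\[
2N^\times\ge q\sum_{i:\,m_i>m_0}m_i,\qquad N^\times\ge q\sum_i\min\{m_i,m_0\}-o(qn).
\]
Adding these, $3N^\times\ge q\sum_im_i-o(qn)\ge q|\mathcal E_u|-o(qn)$. Each cross edge accounts for at most two arcs. Hence
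\begin{equation}\label{level}
|\mathcal E_u|\ge\vartheta n\quad\Longrightarrow\quad\mathcal E_u\text{ contains at least }q|\mathcal E_u|/7\text{ cross edges}.
\end{equation}

Let $u_0$ be the smallest $u\ge0$ with $|\mathcal E_u|<\vartheta n$. Fewer than $2\vartheta n$ vertices meet $\mathcal E_{u_0}$. So at least $2\vartheta n$ vertices $i$ have both $\sum_jw_{ij}\ge B$ and $\max_jw_{ij}\le u_0$. Integrating \eqref{level} over $0\le u<u_0$, we obtain
\[
2\vartheta nB\le\sum_i\sum_{j\ne i}\min\{w_{ij},u_0\}=2\int_0^{u_0}|\mathcal E_u|\,du\le\frac{14}q\,\cut(w).
\]
This is the asserted bound.\qed

\end{document}
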